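# Evaluability of Thurstone models with linear mean and covariance structure: A necessary and sufficient condition on the rank pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Thurstone motivated paired comparison models in which the dispersions are estimated together with the strengths and the decision boundaries. The expectations and boundaries depend linearly on one parameter vector, and the covariance matrix depends linearly on another. The design and the number of options are arbitrary, and the standardized distribution is known. We call a model evaluable if, for almost every true parameter, the maximum likelihood estimate almost surely exists and is unique once every comparison has been repeated often enough. We give a condition on the ranks of the linear forms of the model that guarantees evaluability. It is necessary and sufficient for all models with the given ranks to be evaluable, and for rational coefficients it can be checked in polynomial time.

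## 1 Introduction

Paired comparisons are used to scale stimuli, products, players and language models. Thurstone's law of comparative judgment [17] explains each decision by the difference of two latent random variables. In its original form, the law lets these variables have unequal variances and be correlated.

The theory of evaluability, that is, of the existence and uniqueness of the maximum likelihood estimate (MLE), has been developed for known or equal dispersions. Ford [7] settled the two-option Bradley–Terry model. Gyarmati, Mihálykó, Orbán-Mihálykó and Mihálykó [8] settled three-option models with an estimated boundary. For more options, a sufficient condition was given in [14]. Sablica, Hornik and Rusch [15] recently gave a general criterion for categorical models whose standardized thresholds are linear in the parameters.

Unknown dispersions destroy this linearity, and with it the concavity of the log-likelihood. Numerical methods for unequal variances go back to Thurstone [18]; see also [4, 12]. Structured covariance matrices are common in psychometrics and econometrics [5, 9]. Some structure is needed, because two-option pairwise probabilities cannot determine an unrestricted covariance matrix [6]. Identifiability from the joint responses of one judge, which is a different sampling scheme, is studied in [19].

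We ask which structures and designs lead to a unique estimate. We allow all linear structures, and consider many repetitions and almost every true parameter. Theorem 1 gives a rank condition that guarantees evaluability in this sense, and shows that no weaker rank condition does. Its core is the following fact. If every partition of the equations leaves at least one equation in surplus, then for almost every parameter the equations have no second admissible solution, however distant.

The closest earlier results come from rigidity theory. Bernstein's theorem on Hadamard products of linear spaces [2], reproved in [1] by the method of Lovász and Yemini [11], decides whether solutions are *locally* unique. Our result concerns *global* uniqueness. It was suggested by the Jackson–Jordán theorem [10], in which matroid connectivity leads to global uniqueness of planar frameworks. Matsubara-Heo and Telen [13] prove a related uniqueness statement for the particular product $L^2\star L^\perp$. Our proof uses neither of these two results.

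Section 2 describes the models. Section 3 states the known conditions and the new one. Section 4 derives consequences for concrete designs, and Section 5 is a summary. The main proofs are in the Appendix.

## 2 The investigated models

### 2.1 Models with linear variance structure (LVMs)

The objects $1,\dots,n$ have latent performances $\xi_i$ with expectations $m_i$. There are finitely many comparisons. If comparison $h$ involves $i$ and $j$, its outcome is determined by

$$\xi_i-\xi_j=m_i-m_j+\sigma_h\eta_h ,$$

to which an order effect may be added. The variable $\eta_h$ has a known distribution function $F$, twice continuously differentiable and with positive density. Boundaries $d_{h,1}<\dots<d_{h,s_h-1}$ divide the line into $s_h\ge2$ options. The usual boundaries are $0$ for two options and $\pm d$ for three.

We assume that the expectations, order effects and boundaries are linear functions of $x\in\mathbb R^p$, and that the $\sigma_h^2$ are linear functions of $y\in\mathbb R^q$. The latter holds whenever the covariance matrix of the $\xi_i$ is linear in $y$. The location is fixed in advance, for example by $m_1=0$.

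Let $E$ be the set of pairs $e=(h,k)$ with $1\le k<s_h$. We call its elements *equations*. The probability of one of the first $k$ options in comparison $h$ is $F(z_e)$, where

$$z_e(x,y)=\frac{a_e(x)}{\sqrt{b_e(y)}} \tag{1}$$

and $a_e$, $b_e$ are linear forms. We assume that no $a_e$ is identically zero. The parameter set is a product $X\times Y$ of nonempty open semialgebraic cones on which the boundaries increase and all $b_e$ are positive. Positive definiteness of the covariance matrix is an admissible restriction.

The class of LVMs contains the following models.

- The Thurstone motivated models of [8]. Here $q=1$.
- Thurstone's Case III, where $\sigma_h^2=v_i+v_j$.
- Models with known factor loadings, nested random effects or judge-specific variance components.
- The random coefficient probit model [9]. Here $\xi_i=w_i^\top\beta$, with known attributes $w_i$ and a Gaussian vector $\beta$ of unknown mean and covariance.

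Any nonzero forms $a_e,b_e$ for which the $b_e$ can be simultaneously positive come from an LVM. For each $e$, take a separate pair of independent objects with expectations $0$ and $a_e(x)$, each with variance $b_e(y)/2$.

### 2.2 Evaluability

Replacing $(x,y)$ by $(tx,t^2y)$ with $t>0$ does not change (1). We therefore fix $e_0\in E$ and work on

$$\Omega=\{\theta=(x,y)\in X\times Y:\ b_{e_0}(y)=1\}.$$

Each comparison is repeated $N$ times, and all decisions are independent. Suppose that option $k$ of comparison $h$ has probability $p_{h,k}(\theta)$ and occurs $N_{h,k}$ times. Then

$$\log L(\theta)=\sum_{h,k}N_{h,k}\log p_{h,k}(\theta). \tag{2}$$

As in [8], the data are *evaluable* if (2) attains its maximum on $\Omega$ at exactly one point.

**Definition 1.** An LVM is *evaluable* if, for Lebesgue almost every true $\theta\in\Omega$, with probability one the data are evaluable for all sufficiently large $N$.

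When $q>1$, evaluability can no longer be read off from which outcomes occurred. For instance, take two options, a symmetric $F$ and $X=\mathbb R^p$. If every comparison is split evenly, then every point with $x=0$ is a maximizer.

## 3 Conditions of the existence and uniqueness of the maximizer

**Definition 2.** For $S\subseteq E$, let $r_a(S)$ and $r_b(S)$ be the ranks of $\{a_e:e\in S\}$ and $\{b_e:e\in S\}$. The *pattern* of the model is $(E,p,q,r_a,r_b)$. For nonempty $S$, put

$$c(S)=r_a(S)+r_b(S)-1 .$$

Thus $c(S)$ counts the parameters that occur in $S$, apart from the scale.

### 3.1 Previously known conditions

For a nonempty set $S$, let

$$\rho(S)=\min\Big\{\sum_{P\in\mathcal P}c(P):\ \mathcal P\text{ is a partition of }S\Big\}, \tag{3}$$

and put $\rho(\emptyset)=0$. By Bernstein's theorem [1, 2], $\rho$ is the rank function of a matroid, and $\rho(S)$ is the generic rank of the Jacobian of $(z_e)_{e\in S}$. We call the connected components of this matroid the *components* of $E$. They form the finest partition attaining the minimum in (3) for $S=E$.

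Almost every parameter is therefore locally identifiable if and only if

$$\rho(E)=p+q-1. \tag{4}$$

Condition (4) does not exclude distant solutions. Call $\theta'\in\Omega$ a *twin* of $\theta$ if $\theta'\ne\theta$ and $z(\theta')=z(\theta)$.

For an example in Case III, let an object be compared only with two objects whose (expectation, variance) pairs are $(0,11)$ and $(1,4)$. Its own pair can be $(2,1)$ or $(3,16)$, since $2/\sqrt{12}=3/\sqrt{27}$ and $1/\sqrt5=2/\sqrt{20}$. No amount of data decides whether it ranks above an object of strength $2.5$.

### 3.2 The main result: necessary and sufficient condition on the pattern

**Definition 3.** A family $\mathcal Q$ of at least two disjoint nonempty subsets of $E$, with union $Q$, is *tight* if $\sum_{P\in\mathcal Q}c(P)=c(Q)$. It is *linear* if it is tight and

$$\sum_{P\in\mathcal Q}r_a(P)=r_a(Q)\qquad\text{or}\qquad\sum_{P\in\mathcal Q}r_b(P)=r_b(Q).$$

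**Theorem 1.** *Consider the pattern of an LVM. Every LVM with this pattern is evaluable if and only if the following conditions hold.*

**A-LV** $\ r_a(E)=p$.

**B-LV** $\ r_b(E)=q$.

**C-LV** *For every partition $\mathcal P$ of $E$ into at least two parts, either $\sum_{P\in\mathcal P}c(P)>c(E)$, or some of the parts form a linear family.*

*Under these conditions, the MLE is strongly consistent for almost every true parameter. If they fail, there is a non-evaluable LVM with the forms $a_e$ and $\pm b_e$, for suitable signs. For forms with rational coefficients, the conditions can be decided in polynomial time.*

The main step is the following theorem, which needs no assumption on the pattern.

**Theorem 2.** *In any LVM, almost every $(x,y)\in\Omega$ has the following property. For every twin $(x',y')$, the ratio $b_e(y')/b_e(y)$ is constant on each component of $E$.*

The necessity in Theorem 1 concerns patterns, which fall into three classes.

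1. If A-LV, B-LV and C-LV hold, every model with the pattern is evaluable.
2. If (4) fails, no model with the pattern is evaluable (Lemma 2).
3. Otherwise both kinds of model occur. Theorem 1 gives a non-evaluable one. Shrinking $X$ and $Y$ to narrow cones around a generic point gives an evaluable one, by local identifiability.

Hence no condition on the ranks can decide individual models in the third class.

## 4 Efficiency of the necessary and sufficient condition

Counting unknowns shows that at least $p+q-1$ equations are needed. One more is often enough. The first criterion resembles Ford's condition.

**Corollary 1.** *Let $E$ be the disjoint union of $B_a$ and $B_b$, where $(a_e)_{e\in B_a}$ and $(b_e)_{e\in B_b}$ are bases of the duals of $\mathbb R^p$ and $\mathbb R^q$. Draw an arc from $e\in B_b$ to $g\in B_a$ if $a_g$ occurs in the expansion of $a_e$. Draw an arc from $e\in B_a$ to $g\in B_b$ if $b_g$ occurs in the expansion of $b_e$. If this digraph is strongly connected, the model is evaluable.*

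*Proof.* We have $r_a(P)\ge|P\cap B_a|$ and $r_b(P)\ge|P\cap B_b|$. One of these inequalities is strict if an arc leaves $P$. Thus $c(P)\ge|P|$ for every proper nonempty $P$, and each sum in C-LV is at least $p+q>c(E)$. ∎

**Corollary 2.** *Assume A-LV, B-LV and $|E|\ge p+q$. If every $p$ of the $a_e$ are independent, or every $q$ of the $b_e$ are independent, the model is evaluable.*

*Proof.* The conditions are symmetric in $a$ and $b$, so assume the latter. If no part has more than $q$ elements, then $\sum c(P)\ge|E|>c(E)$. Otherwise $\sum r_b(P)\ge q+|\mathcal P|-1$ and $\sum r_a(P)\ge p$, so $\sum c(P)\ge c(E)$. In the case of equality, $\mathcal P$ is linear. ∎

For a random coefficient model with $t$ attributes, $t(t+3)/2$ two-option comparisons therefore suffice. The requirements are that every $t$ attribute differences are independent, and that no nonzero quadratic form vanishes on all the differences.

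The 'equal' option need only be offered in a few places.

**Corollary 3.** *Take a two-option LVM with boundary $0$ that satisfies A-LV and B-LV. In one comparison from each component, allow 'equal' decisions, with boundaries $\pm d$ for a common new parameter $d>0$. The resulting model is evaluable.*

*Proof.* The two equations of such a comparison determine both the old $z_e$ and $d/\sqrt{b_e(y)}$. By Theorem 2, for almost every parameter, a twin has $b_e(y')/b_e(y)=(d'/d)^2$ for all $e$. The normalization, A-LV and B-LV then exclude twins, and Lemma 2 applies. ∎

**Example.** Compare all pairs with two options, with free expectations and free variances. Add one of the following parameters:

- an order effect, each pair being presented in one fixed order;
- a common factor with distinct known loadings $\ell_i$, so that $\sigma_h^2=v_i+v_j+\tau(\ell_i-\ell_j)^2$.

Either model is evaluable exactly when $n\ge5$.

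Indeed, for $n\le4$ there are fewer than $p+q-1=2n-1$ equations. Let $n=5$. Without the extra parameter, a connected graph on $t$ objects has $c=2t-3$ if it is bipartite, and $c=2t-2$ otherwise. This gives $c(P)\ge|P|$ for $|P|\le8$. Any nine pairs contain a complete graph on four objects, whose forms determine the extra parameter, so $c=9$ for them. Thus the ten pairs form a circuit of the matroid (3). For $n\ge5$, any two pairs lie in such a circuit. Hence $E$ is a single component, and every sum in C-LV exceeds $c(E)$.

## 5 Summary

We determined the rank patterns that guarantee evaluability of Thurstone motivated models with linear mean and covariance structure. The condition is the same for all admissible distributions and covers any number of options. The result concerns large samples and almost every parameter. It does not bound the required number of repetitions. It also leaves open nonlinear covariance structures, such as those with unknown factor loadings.

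## Appendix

### A.1 Preliminaries

We extend the forms to $U=\mathbb C^p$ and $W=\mathbb C^q$. Products, quotients and powers of vectors are taken coordinatewise, and $\langle\omega,\mu\rangle=\sum_e\omega_e\mu_e$. A property holds *generically* on an irreducible variety if it holds outside a proper algebraic subset. A point $\theta=(x,y)$ is *regular* if none of the forms under consideration vanishes at it.

For nonempty $S\subseteq E$ and a regular point, define

$$\Lambda_S(x)=\Big\{\Big(\frac{a_e(\dot x)}{a_e(x)}\Big)_{e\in S}:\dot x\in U\Big\},\qquad \Gamma_S(y)=\Big\{\Big(\frac{b_e(\dot y)}{b_e(y)}\Big)_{e\in S}:\dot y\in W\Big\},$$

$$T_S=\Lambda_S+\Gamma_S,\qquad K_S=\Lambda_S\cap\Gamma_S .$$

Then $\mathbf 1\in K_S$, and

$$\dim T_S+\dim K_S=c(S)+1. \tag{5}$$

We use the two maps

$$\Phi_S=(a_e^2/b_e)_{e\in S},\qquad \Psi_S=(a_e/b_e)_{e\in S}.$$

The logarithmic differentials of both have image $T_S$.

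For now, define $\rho(S)$ as the generic dimension of $T_S$; Lemma 1 identifies it with (3). It is the rank function of the rows of a generic Jacobian. The words *independent*, *basis* and *connected* refer to this matroid. Thus $S$ is connected if $\rho(P)+\rho(S\setminus P)>\rho(S)$ for all proper nonempty $P\subset S$.

Call $S$ *rigid* if $\rho(S)=c(S)$. By (5), this means that generically $K_S=\mathbb C\mathbf 1$.

Let $U_P$ and $W_P$ be the common kernels of the $a_e$ and of the $b_e$ with $e\in P$, and put $\Sigma_P=U_P\times W_P$. Let $\emptyset\ne P\subsetneq S$. On $\Sigma_P$ the forms of $S$ have total rank $c(S)-c(P)$, and both maps are invariant under a scaling. Therefore

$$\dim\Phi_{S\setminus P}(\Sigma_P),\ \ \dim\Psi_{S\setminus P}(\Sigma_P)\ \le\ c(S)-c(P)-1, \tag{6}$$

where only points regular for $S\setminus P$ are used.

The first lemma is Bernstein's theorem [2] in the form we need. We include a short proof.

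**Lemma 1.** *Connected sets are rigid. The maximal rigid subsets of $S$ form a partition of $S$. The sum of $c$ over this partition equals $\rho(S)$, as does the sum over the components of $S$. Consequently (3) holds.*

*Proof.* Let $\theta$ be generic, and suppose that $\mu\in K_S$ is nonconstant. After adding a constant, $\mu$ has no zero coordinate. There is a point $\theta'$ with $a(x')=\mu a(x)$ and $b(y')=\mu b(y)$ on $S$. Then $\Psi_S(\theta')=\Psi_S(\theta)$ and $T_S(\theta')=T_S(\theta)/\mu$.

By genericity, $T_S(\theta)$ is the whole logarithmic tangent space of the image variety. Hence $T_S/\mu\subseteq T_S$. So $T_S$ is the direct sum of its restrictions to the level sets of $\mu$, and $S$ is not connected.

The union of two intersecting rigid sets is rigid, because a vector constant on both is constant on the union. Thus the maximal rigid subsets partition $S$, and they are unions of components. The rank is additive over components. Finally, every partition satisfies $\rho(S)\le\sum\rho(P)\le\sum c(P)$. ∎

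**Lemma 2.** *For almost every $\theta\in\Omega$, the following holds with probability one. If $\theta$ has no twin, the data are evaluable for all large $N$, and the MLE tends to $\theta$. If $\theta$ has a twin, the data are non-evaluable for all large $N$. Moreover, if (4) fails, almost every $\theta$ has a twin.*

*Proof.* The map $z$ is semialgebraic and has rank $\rho(E)$ almost everywhere. The last assertion follows from the constant rank theorem. Also, semialgebraic sets of dimension less than $\rho(E)$ have null preimages. We use the fact that $\dim(\overline Z\setminus Z)<\dim Z$ for every nonempty semialgebraic set $Z$ [3, Section 2.8].

Almost surely, the relative frequencies converge to the true probabilities. Let $\theta_N$ be any points whose likelihood is at least that of $\theta$. The Kullback–Leibler divergence of the frequencies from the probabilities at $\theta_N$ is at most the divergence from those at $\theta$, which tends to zero. Therefore

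$$z(\theta_N)\to z(\theta). \tag{7}$$

Let $Z$ be the set of values of $z$ with exactly one preimage. For almost every $\theta$ that has a twin, $z(\theta)\notin\overline Z$. By (7), for large $N$ any maximizer has a twin, so there is no unique maximizer.

Now let $\theta$ have no twin. We may assume (4) and that $dz$ is injective at $\theta$. Consider the finite limits of $z$ along sequences with no accumulation point in $\Omega$. They form a set of dimension less than $\dim\Omega$. To see this, embed $\Omega$ semialgebraically in a bounded set and apply the fact above to the graph of $z$. We may assume that $z(\theta)$ is not such a limit.

Then (7) forces $\theta_N\to\theta$. For large $N$, the maximization is thus confined to any given small closed ball around $\theta$, and the maximum is attained. The Hessian of $N^{-1}\log L$ converges uniformly on this ball. Its limit at $\theta$ is the negative of the Fisher information, which is nonsingular because $dz$ is injective. So $\log L$ is eventually strictly concave on a small ball, and the maximizer is unique. ∎

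Call an irreducible hypersurface $D\subset U\times W$ *mixed* if its equation involves both $x$ and $y$. Both projections of such a $D$ are dominant. So at a generic point of $D$, each of $x$ and $y$ separately has any prescribed generic property. In particular, the point is regular.

The next lemma is used in both directions of Theorem 1.

**Lemma 3.** *Let $B$ be independent, and let $D$ be a mixed hypersurface.*

*(a) $\dim\Phi_B(D)\ge|B|-1$.*

*(b) Suppose that $T_B\ne\mathbb C^B$ at the regular points of $D$. Then at a generic point of $D$, the space $T_B$ is a hyperplane $\omega^\perp$, and $\langle\omega,\mu^2\rangle\ne0$ for some $\mu\in K_B$. Moreover, the real points of $D$ are Zariski dense in $D$.*

*Proof.* If $T_B=\mathbb C^B$ generically on $D$, then (a) holds because $D$ has codimension one. So assume the hypothesis of (b).

Choose a minimal $S\subseteq B$ with $T_S\ne\mathbb C^S$ on $D$, and work near a generic point $\theta$ of $D$. By minimality, $T_S=\omega^\perp$, where $\omega$ has no zero coordinate. We may take $\omega$ holomorphic along $D$. Since $S$ is independent, the locus where $T_S\ne\mathbb C^S$ coincides with $D$ near $\theta$.

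*Step 1: $S$ is rigid, and $\dim K_S=2$ at $\theta$.* Let $\mathcal N$ be the space of $\nu\in\mathbb C^S$ for which $\sum\nu_e\,d\log\Psi_e$ vanishes on the tangent space of $D$ at $\theta$. Both $D$ and $T_S$ have codimension one, so $\dim\mathcal N\le2$.

Let $\mu\in K_S$, say $\mu=a(\dot x)/a(x)=b(\dot y)/b(y)$ on $S$. For fixed $\dot x$ and $\dot y$, the functions $\sum\omega_ea_e(\dot x)/a_e$ and $\sum\omega_eb_e(\dot y)/b_e$ vanish on $D$. Differentiate both along $D$ at $\theta$ and subtract. The terms containing $d\omega$ cancel, and we obtain $\omega\mu\in\mathcal N$. Thus $\dim K_S\le2$.

On the other hand, (5) gives $\dim K_S=c(S)-|S|+2\ge2$. Consequently

$$c(S)=|S|,\qquad K_S=\operatorname{span}(\mathbf 1,\mu),\qquad\mathcal N=\omega K_S,$$

with a nonconstant $\mu$. From now on $(\dot x,\dot y)$ belongs to this $\mu$. The form

$$\psi=\sum_{e\in S}\omega_e\mu_e\,d\log\Psi_e$$

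is nonzero, since $\omega\mu$ is not a multiple of $\omega$. Its kernel is the tangent space of $D$.

*Step 2: $K_P=\mathbb C\mathbf 1$ at $\theta$ for each level set $P$ of $\mu$.* The level sets are the same at all generic points of $D$. Let $\mu_P$ be the value of $\mu$ on $P$. The point

$$\theta_P=(\dot x,\dot y)-\mu_P(x,y)$$

lies in $\Sigma_P$, is regular for $S\setminus P$, and satisfies $\Psi_{S\setminus P}(\theta_P)=\Psi_{S\setminus P}(\theta)$. By (6),

$$\dim\Psi_{S\setminus P}(D)\le|S|-c(P)-1 .$$

The vectors of $\mathcal N$ that vanish on $P$ form a line, so the left side equals $|S|-|P|-1$. Hence $c(P)\le|P|$. By minimality of $S$ we have $T_P=\mathbb C^P$, and (5) gives the claim.

*Step 3: $\langle\omega,\mu^2\rangle\ne0$.* Since $\omega\perp K_S$, the vanishing of this number does not depend on the choice of the nonconstant $\mu\in K_S$. Suppose that it vanishes generically on $D$.

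At the point $\theta+t(\dot x,\dot y)$, both $\Lambda_S$ and $\Gamma_S$ are divided by $1+t\mu$. So for small $t$ this point lies in $D$, with normal vector $\omega(1+t\mu)$ and with $\mu/(1+t\mu)\in K_S$. Thus

$$\sum_{e\in S}\frac{\omega_e\mu_e^2}{1+t\mu_e}=0$$

for small $t$. Expanding in $t$ and using $\omega\perp K_S$, we see that $\omega$ is orthogonal to all powers of $\mu$.

It follows that $T_S$ contains the space $\mathcal L$ of vectors constant on the level sets of $\mu$. Write $g\in\mathcal L$ as $g_1+g_2$ with $g_1\in\Lambda_S$ and $g_2\in\Gamma_S$. The restrictions of $g_1$ and $g_2$ to a level set $P$ lie in $K_P$. By Step 2, $g_1,g_2\in\mathcal L$. Therefore

$$\dim(\mathcal L\cap\Lambda_S(x))+\dim(\mathcal L\cap\Gamma_S(y))=\dim\mathcal L+2 .$$

The first term depends only on $x$, and the second only on $y$. Since $D$ is mixed, the identity also holds at a generic point of $U\times W$. It gives $\dim K_S\ge2$ there, contradicting the rigidity of $S$.

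*Step 4: passing from $S$ to $B$.* Let $I(\theta)$ be the image of $\Sigma_S$ under $d\log\Psi_{B\setminus S}$ at $\theta$. At a generic point of $U\times W$ we have $T_B=\mathbb C^B$, and the kernel of $d\log\Psi_S$ is $\mathbb C\theta+\Sigma_S$. Hence $I(\theta)=\mathbb C^{B\setminus S}$ there. We claim that the same holds generically on $D$.

Restrict all forms to

$$V(\theta)=(\mathbb Cx+U_S)\times(\mathbb Cy+W_S).$$

At a regular $\theta'\in V(\theta)$, the restricted Jacobian of $B$ has rank $1+\dim I(\theta')$. By Lemma 1, its largest rank on $V(\theta)$ is determined by the two rank functions of the restricted forms. One of these depends only on $x$, and the other only on $y$. So the largest rank is the same for generic $\theta\in D$ as for generic $\theta\in U\times W$.

Also, $V(\theta)\subseteq D$ for $\theta\in D$. Indeed, separate scalings of $x$ and $y$ and translations by $\Sigma_S$ form a connected group that preserves the locus $T_S\ne\mathbb C^S$, and hence each of its components. This proves the claim.

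It follows that $T_B=\omega^\perp$, with $\omega$ extended by zeros. We can also correct $(\dot x,\dot y)$ by an element of $\Sigma_S$ so that $\mu$ extends to an element of $K_B$. This proves the first assertion of (b).

The vector $(\dot x,2\dot y)$ now lies in the kernel of $d\Phi_B$. It is transverse to $D$, because $\psi(\dot x,2\dot y)=-\langle\omega,\mu^2\rangle\ne0$. Hence $d\Phi_B$ has rank $|B|-1$ on the tangent space of $D$. This proves (a).

*Step 5: real points.* Fix a level set $P$. For $(x^*,y^*)\in\Sigma_P$, consider the linear equations

$$a_e(x)\,b_e(y^*)=b_e(y)\,a_e(x^*),\qquad e\in S\setminus P,$$

in the unknown $(x,y)$. Take the open subset of $\Sigma_P$ on which $(x^*,y^*)$ is regular for $S\setminus P$ and these equations are independent. By minimality of $S$, it contains the points $\theta_P$ of Step 2.

Over this open set the solutions form a vector bundle defined over $\mathbb R$. The bundle is irreducible, and its real points are Zariski dense. Its image in $U\times W$ contains the generic points of $D$. At every regular point of the image, $a(x^*)/a(x)$ is a nonconstant element of $K_S$, so the image is not dense in $U\times W$. Its closure is therefore $D$. ∎

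### A.2 Sufficiency

The next lemma degenerates a linear space along a flag. Such degenerations are standard in tropical geometry and are also used in [2].

**Lemma 4.** *Let $\pi:\mathbb C^E\to\mathbb C^p$ be linear, with $\pi(\Lambda_E(x))=\mathbb C^p$ for some regular $x$. Then $U$ has a basis $u_1,\dots,u_p$ such that, for the partition of $E$ into the sets*

$$E_i=\{e:\ a_e(u_1)=\dots=a_e(u_{i-1})=0,\ a_e(u_i)\ne0\},$$

*the vectors $\pi(\mathbf 1_{E_i})$ are independent.*

*Proof.* We use induction on $p$, the case $p=0$ being empty. Let $J(x)$ be the determinant of the map $\dot x\mapsto\pi(a(\dot x)/a(x))$. It is a nonzero rational function, homogeneous of degree $-p$. So it has a pole along some hyperplane $U'=\ker a_e$.

Let $E_p$ index the forms that vanish on $U'$, and choose $u_p\notin U'$. Put $x=x'+tu_p$ with $x'$ generic in $U'$, and let $t\to0$. Then $t\,a(u_p)/a(x)\to\mathbf 1_{E_p}$. For $\dot x\in U'$, the vector $a(\dot x)/a(x)$ vanishes on $E_p$ and tends to $a(\dot x)/a(x')$ elsewhere.

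Thus $tJ(x)$ has a finite limit, which is nonzero because of the pole. Hence $\pi(\mathbf 1_{E_p})\ne0$, and the hypothesis holds for $U'$, the set $E\setminus E_p$, and $\pi$ taken modulo $\pi(\mathbf 1_{E_p})$. ∎

**Proposition 1.** *Let $S$ be connected. For almost every real $(x,y)$, every positive vector $\lambda$ with $\lambda\in\Lambda_S(x)$ and $\lambda^2\in\Gamma_S(y)$ is constant.*

*Proof.* We may assume that $S=E$ and, after passing to quotients, that the forms span the duals of $U$ and $W$. We drop the index $E$. By Lemma 1, $\rho(E)=c(E)=p+q-1$.

The map $\Phi$ therefore induces a generically finite map $\varphi$ from the regular part of $\mathbb P(U)\times\mathbb P(W)$ to $\mathbb P(\mathbb C^E)$. Choose a dense Zariski open subset of the image variety over which $\varphi$ is a finite unramified covering, of degree $\delta$. Let $M$ be its preimage.

For $\theta=(x,y)\in M$, the points $(x',y')$ of its fibre correspond, through $\lambda=a(x')/a(x)$, to the vectors satisfying

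$$\lambda\in\Lambda(x),\qquad\lambda^2\in\Gamma(y),\qquad\lambda_e\ne0\ \text{ for all }e, \tag{8}$$

taken up to a scalar. Multiply over the whole complex fibre:

$$H(\theta)=\prod_{(x',y')}a(x')=a(x)^\delta\prod_\lambda\lambda\ \in\mathbb P(\mathbb C^E).$$

The ratios $H_e/H_g$ are field norms, hence rational functions of $\theta$. By construction, $H$ is constant on the fibres of $\varphi$. We show that $H$ depends on $x$ only and determines $x$ up to finitely many choices.

*Step 1: no ratio $H_e/H_g$ has a zero or a pole along a mixed hypersurface.* Suppose that one does, along $D$. Approach a generic $\theta\in D$ from $M$, and scale the vectors (8) so that their largest modulus is one. Along a subsequence, one of them converges to a vector $\lambda$ whose zero set $P$ is nonempty and proper.

Since $\theta$ is regular, the limit satisfies $\lambda\in\Lambda(x)$ and $\lambda^2\in\Gamma(y)$. So some point of $\Sigma_P$ has the same image as $\theta$ under $\Phi_{E\setminus P}$. There are finitely many sets $P$, so one of them occurs on a Zariski dense subset of $D$. By (6) and the connectivity of $E$,

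$$\dim\Phi_{E\setminus P}(D)\le c(E)-c(P)-1\le\rho(E)-\rho(P)-1\le\rho(E\setminus P)-2 .$$

This contradicts Lemma 3(a), applied to a basis of $E\setminus P$.

Every irreducible factor of $H_e/H_g$ thus involves only $x$ or only $y$. Hence

$$H_e/H_g=f_{eg}(x)\,\tilde f_{eg}(y) \tag{9}$$

with rational functions $f_{eg}$ and $\tilde f_{eg}$.

*Step 2: $H$ does not depend on $y$.* Take a generic point $(x_0,y_0)$, so that $K=\mathbb C\mathbf 1$ there. Choose $\pi:\mathbb C^E\to\mathbb C^p$ that is bijective on $\Lambda(x_0)$ and vanishes on a complement of $\mathbb C\mathbf 1$ in $\Gamma(y_0)$. Apply Lemma 4, and let $\mathcal A$ be the span of the vectors $\mathbf 1_{E_i}$.

The map $\pi$ is injective on $\mathcal A$, and $\mathbf 1\in\mathcal A$. Therefore

$$\mathcal A\cap\Gamma(y)=\mathbb C\mathbf 1 \tag{10}$$

for $y=y_0$, and hence for generic $y$. For nonzero $s_1,\dots,s_{p-1}$, put

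$$x(s)=u_1+s_1u_2+s_1s_2u_3+\dots+s_1\cdots s_{p-1}u_p .$$

As $s\to0$, we have $s_1\cdots s_{i-1}\,a(u_i)/a(x(s))\to\mathbf 1_{E_i}$. Thus $\Lambda(x(s))\to\mathcal A$.

Fix a generic $y$. Then $(x(s),y)\in M$ for generic $s$. Any limit $\lambda$ of scaled vectors (8), as $s\to0$, lies in $\mathcal A$ and satisfies $\lambda^2\in\Gamma(y)$. The space $\mathcal A$ is closed under squaring, so by (10) the vector $\lambda^2$ is a nonzero constant. Consequently

$$\left|\frac{H_e}{H_g}(x(s),y)\right|\sim\left|\frac{a_e(x(s))}{a_g(x(s))}\right|^\delta\qquad(s\to0). \tag{11}$$

The right side does not involve $y$. By (9), $|\tilde f_{eg}|$ takes the same value at any two generic points. Hence $\tilde f_{eg}$ is constant.

*Step 3: $H$ is generically finite on $\mathbb P(U)$.* Choose $e_i\in E_i$. By (11),

$$|H_{e_{i+1}}/H_{e_i}|\sim C_i|s_i|^\delta,\qquad C_i>0 .$$

Take $|s_i|=\varepsilon^{\gamma_i}$, with positive rationally independent exponents $\gamma_i$ and generic arguments, and let $\varepsilon\to0$. In any nonzero polynomial in these $p-1$ ratios, one monomial dominates. So the ratios are algebraically independent, which proves the claim.

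*Step 4: conclusion.* Shrink the base of the covering so that $M$ projects into an open subset of $\mathbb P(U)$ on which $H$ is defined and has finite fibres. Points in one fibre of $\varphi$ satisfy $H(x')=H(x)$. Thus, for fixed $x$, only finitely many vectors $\lambda$ occur in (8), up to scalars, as $y$ varies with $(x,y)\in M$.

For each of these vectors, the set $\{y:\lambda^2b(y)\in b(W)\}$ is a linear subspace of $W$. Almost every real $y$ avoids those subspaces that are proper. By Fubini's theorem, for almost every real $(x,y)$, each vector (8) satisfies $\lambda^2b(W)\subseteq b(W)$.

Then $\Gamma(y)$ contains every polynomial in $\lambda^2$. A positive vector $\lambda$ is such a polynomial, by interpolation. Hence $\lambda\in\Lambda(x)\cap\Gamma(y)$, which equals $\mathbb C\mathbf 1$ almost everywhere. ∎

**Proof of Theorem 2.** Let $(x',y')$ be a twin of a regular point $(x,y)$, and put $\lambda=\sqrt{b(y')/b(y)}>0$. By (1), $a(x')=\lambda a(x)$. Hence $\lambda\in\Lambda_E(x)$ and $\lambda^2\in\Gamma_E(y)$. Apply Proposition 1 to each component. Its exceptional set is invariant under scaling, so it is also null in $\Omega$. ∎

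**Proof of sufficiency in Theorem 1.** Start with the partition into components. It satisfies $\sum c(P)=\rho(E)\le c(E)$. As long as there are at least two parts, C-LV provides a linear family $\mathcal Q$, and we replace it by its union $Q$. This preserves $\sum c(P)$, so the process ends with the single part $E$. Each new part is rigid, because $\mathcal Q$ is tight and $\rho$ is additive over unions of components.

We show that, for almost every $\theta$, the vector $\lambda$ of any twin is constant on every part that arises. For the components this is Theorem 2. Suppose that it is constant on each member of a linear family $\mathcal Q$.

- If $r_a$ is additive on $\mathcal Q$, then $\Lambda_Q=\bigoplus_{P\in\mathcal Q}\Lambda_P$ contains $\lambda^2|_Q$. So $\lambda^2|_Q\in K_Q$.
- If $r_b$ is additive on $\mathcal Q$, then $\Gamma_Q=\bigoplus_{P\in\mathcal Q}\Gamma_P$ contains $\lambda|_Q$. So $\lambda|_Q\in K_Q$.

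In both cases $\lambda$ is constant on $Q$, by rigidity.

Thus $\lambda$ is constant on $E$, and the normalization gives $\lambda=\mathbf 1$. Conditions A-LV and B-LV then give $\theta'=\theta$. So almost no parameter has a twin, and Lemma 2 yields evaluability and consistency. ∎

### A.3 Necessity

If (4) fails, Lemma 2 shows that the model itself is not evaluable. This covers the failure of A-LV or B-LV.

Assume (4), and let $\mathcal P$ violate C-LV. Then

$$c(E)=\rho(E)\le\sum_{P\in\mathcal P}\rho(P)\le\sum_{P\in\mathcal P}c(P)\le c(E).$$

So $\mathcal P$ is tight. None of its minimal tight subfamilies is linear. It remains to prove the following.

**Proposition 2.** *Assume (4). Let $\mathcal P$ be a tight partition of $E$, and let $\mathcal Q\subseteq\mathcal P$ be an inclusion-minimal tight subfamily that is not linear. Then, for suitable signs, some LVM with the forms $a_e$ and $\pm b_e$ is not evaluable.*

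*Proof.* By the chain of inequalities above, the parts are rigid, and $\rho$ is additive over every subfamily of $\mathcal P$. Hence every nonempty $\mathcal S\subseteq\mathcal Q$, with union $S$, satisfies

$$c(S)\ge\sum_{R\in\mathcal S}c(R),\qquad\text{strictly if }2\le|\mathcal S|<|\mathcal Q|. \tag{12}$$

Let $j=|\mathcal Q|$, let $Q$ be the union of $\mathcal Q$, and put

$$\kappa_a=\sum_{R\in\mathcal Q}r_a(R)-r_a(Q),\qquad\kappa_b=\sum_{R\in\mathcal Q}r_b(R)-r_b(Q).$$

Tightness gives $\kappa_a+\kappa_b=j-1$. Both terms are positive, since $\mathcal Q$ is not linear. In particular $j\ge3$.

Say that two sets *share an $a$-form* if the spans of their forms $a_e$ meet nontrivially, and likewise for $b$. By the strict inequality in (12), no two members of $\mathcal Q$ share a form.

*Step 1: some $P\in\mathcal Q$ shares both an $a$-form and a $b$-form with $Q\setminus P$.* Let $\mathcal Q_a$ consist of the members that share an $a$-form with the union of the others, and define $\mathcal Q_b$ likewise. Both families are nonempty. Omitting the members outside $\mathcal Q_a$ does not change $\kappa_a$, so (12) gives $\kappa_a\le|\mathcal Q_a|-1$. Similarly, $\kappa_b\le|\mathcal Q_b|-1$. Hence $|\mathcal Q_a|+|\mathcal Q_b|\ge j+1$, and we fix $P\in\mathcal Q_a\cap\mathcal Q_b$.

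*Step 2: a determinant.* Given $(x,y)$, consider the vectors $g\in\mathbb C^{\mathcal Q}$ for which some $\dot x$ and $\dot y$ satisfy

$$a_e(\dot x)=g_Ra_e(x),\qquad b_e(\dot y)=g_Rb_e(y)\qquad(e\in R\in\mathcal Q). \tag{13}$$

The image of $U$ in $\mathbb C^Q$ has codimension $\kappa_a$ in the direct sum of its images in the spaces $\mathbb C^R$. The same holds for $W$ with $\kappa_b$. So these vectors $g$ form the kernel of a $(j-1)\times j$ matrix whose entries are linear in $(x,y)$.

The kernel contains $\mathbf 1$, so all maximal minors agree up to sign. Let $\Delta(x,y)$ be one of them. It vanishes exactly when (13) has a nonconstant solution $g$. It is the analogue of the pure condition of White and Whiteley [20]. On $\Sigma_P$ the indicator of $P$ is a solution, so $\Delta$ vanishes on $\Sigma_P$.

*Step 3: $\Delta$ has a mixed factor.* We first show that $\Delta$ does not vanish identically on $U_P\times W$. Take a generic $y_0$, and restrict the forms of $Q'=Q\setminus P$ to

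$$V=U_P\times(\mathbb Cy_0+W_P).$$

Denote the resulting functions by $c'$ and $\rho'$. A member $R\ne P$ shares no form with $P$. It therefore keeps all its ranks and stays rigid.

Let $S$ be the union of a nonempty $\mathcal S\subseteq\mathcal Q\setminus\{P\}$. The forms vanishing on $U_P$ are those in the span of the $a$-forms of $P$. The forms vanishing on $\mathbb Cy_0+W_P$ constitute a generic hyperplane in the span of the $b$-forms of $P$. Therefore

$$c'(S)=c(S\cup P)-c(P)-1+\epsilon(S),$$

where $\epsilon(S)=1$ if $S$ shares a $b$-form with $P$, and $\epsilon(S)=0$ otherwise.

For $S\ne Q'$, the strict inequality in (12) gives $c'(S)\ge\sum_{R\in\mathcal S}c(R)$. For $S=Q'$ we have equality, by tightness and Step 1. The maximal rigid subsets of the restricted system are unions of members. So Lemma 1 yields

$$\rho'(Q')\ge\sum_{R\in\mathcal Q\setminus\{P\}}c(R)=c'(Q').$$

Thus $Q'$ is rigid on $V$.

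Now let $g$ solve (13) at a generic $(x,y)\in V$. The equations for $P$ show that $(\dot x,\dot y)\in V$. By rigidity, $g$ is constant on $\mathcal Q\setminus\{P\}$. After subtracting a constant, it vanishes there. A nonzero $b$-form $\ell$ shared by $P$ and $Q'$ then satisfies $0=\ell(\dot y)=g_P\,\ell(y)$, with $\ell(y)\ne0$. Hence $g=0$, and $\Delta(x,y)\ne0$.

By symmetry, $\Delta$ does not vanish identically on $U\times W_P$ either. Take an irreducible factor of $\Delta$ that vanishes on $U_P\times W_P$. It can depend neither on $x$ alone nor on $y$ alone. So it defines a mixed hypersurface $D$.

*Step 4: twins near $D$.* Choose a basis $B_R$ of each $R\in\mathcal P$. Their union $B$ is a basis of $E$, with $|B|=p+q-1$. The set $B_Q=B\cap Q$ is a basis of the rigid set $Q$, so $c(B_Q)=|B_Q|$.

At a generic point of $D$, the space $K_{B_Q}$ contains a nonconstant vector $g$ that is constant on each member of $\mathcal Q$. By (5), Lemma 3(b) applies to $B_Q$. It gives

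$$T_{B_Q}=\omega^\perp,\qquad K_{B_Q}=\operatorname{span}(\mathbf 1,g),\qquad\langle\omega,g^2\rangle\ne0 .$$

Since $\langle\omega,\mathbf 1\rangle=0$, the vector $\omega$ is not supported in a single member.

Lemma 3(b) also applies to $B$. So $\omega$, extended by zeros, spans the orthogonal complement of $T_B$. It follows that $T_{B_R}=\mathbb C^{B_R}$ for every $R\in\mathcal P$.

By the last assertion of Lemma 3, we can choose a real point $\theta_0=(x,y)\in D$ with all these generic properties. Replace $b_e$ by $-b_e$ whenever $b_e(y)<0$. This changes neither the pattern nor the spaces $\Lambda$ and $\Gamma$. Use the LVM with separate pairs from Section 2.1, with $X=\mathbb R^p$ and with $Y$ the cone on which all $b_e$ are positive. Rescale $\theta_0$ into $\Omega$.

The map $\Phi_B:\Omega\to\mathbb R^B$ has corank one at $\theta_0$. Take a real $\mu=a(\dot x)/a(x)=b(\dot y)/b(y)\in K_B$ with $\langle\omega,\mu^2\rangle\ne0$. Along the curve $(x+t\dot x,\,y+2t\dot y)$, rescaled into $\Omega$, the vector $\log\Phi_B$ changes by

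$$2\log(1+t\mu)-\log(1+2t\mu)=t^2\mu^2+O(t^3).$$

The second-order term lies outside $T_B$. By the Morse lemma with parameters, $\Phi_B$ has the form $(t,u)\mapsto(t^2,u)$ in suitable local coordinates. Hence almost every point near $\theta_0$ shares its value of $\Phi_B$ with a different point near $\theta_0$.

Near $\theta_0$, each $\Phi_{B_R}$ is a submersion, while $\Phi_R$ has rank at most $|B_R|$. So $\Phi_R$ is locally a function of $\Phi_{B_R}$, and the two points have the same value of $\Phi_E=z^2$. The signs of the $z_e$ are constant near $\theta_0$, so the two points are twins. By Lemma 2, the model is not evaluable. ∎

### A.4 Deciding the conditions

The function (3) is the Dilworth truncation of the submodular function $r_a+r_b-1$, so it can be computed in polynomial time [16, Chapter 48]. If (4) fails, reject. Otherwise compute the components from the rank function, and repeat the following step until one part remains.

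For each two parts of the current partition, consider the subfamilies $\mathcal S$ containing both. On these, the function

$$\mathcal S\mapsto c\Big(\bigcup\mathcal S\Big)-\sum_{R\in\mathcal S}c(R)$$

is submodular and nonnegative, and it vanishes on the whole partition. Find its smallest minimizer by submodular minimization [16, Chapter 45]. Among all pairs, take a minimizer with the fewest members. It is a minimal tight subfamily. Merge it if it is linear, and reject otherwise.

If the procedure rejects, some model with the pattern is not evaluable, by Lemma 2 or Proposition 2. If it reaches a single part, the argument of Section A.2 shows that every model with the pattern is evaluable. There are fewer than $|E|$ steps. This completes the proof of Theorem 1. ∎
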